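# Limits of Causal Testing for Spatio-Temporal Data: Observed Time-Varying Confounders in Two-Period Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When testing for a causal effect in spatio-temporal data, one would like to avoid modeling the spatial dependence. Christiansen et al. (2022) achieve this by permuting time points, provided that all confounders are time-invariant. We ask what remains possible if one observed, discrete confounder varies in time. We consider $n$ locations that are all exposed at $k$ time points, during which the confounder does not change, and unexposed at $\ell$ others. Tests must hold their level conditionally on the confounders, under arbitrary spatial dependence. Power is measured against a constant effect in independent Gaussian noise.

For every such design, we construct a null model that imitates a causal effect. This gives a lower bound on the detectable effect in terms of a weighted Lovász number. For sufficiently long series, the bound is attained up to a factor of order $\sqrt{\log(e+\ell/k^2)}$.

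We also determine the smallest detectable effect up to constants in a family of short series. There, each unexposed observation independently has its exposure-period confounder value with a small probability $p$, where $p^{-1}\le\ell\le p^{-2}$ and $n\ge p^{-4}$. For $k=1$, that effect is of order $(np\log(1/p))^{-1/2}$, whereas known spatial independence would allow $n^{-1/2}$.

## 1 Introduction

### 1.1 Testing without a model for spatial dependence

Spatio-temporal datasets often cover thousands of locations but few time points. The information in these locations depends on their dependence structure, which is hard to learn from a short series.

Christiansen et al. (2022) avoid this difficulty in their latent spatial confounder model (LSCM). The hidden confounders are constant in time, and the error fields are independent and identically distributed (i.i.d.) over time. If the exposure has no effect, whole maps of the response are then exchangeable. Permuting them gives a valid test under any spatial dependence, and the test statistic can pool all locations.

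### 1.2 Observed confounders that vary in time

The same authors extend their model and estimator to an observed confounder $W$ that varies in space and time. They do not give a corresponding test. For discrete $W$, an obvious candidate permutes, separately at each location, the time points that share a value of $W$. This breaks up the maps, so their validity argument no longer applies.

We show that a loss is unavoidable for every test. At an unexposed time point, only some locations have the value of $W$ that they had during exposure. An occasional shock to all locations can be arranged so that, on each of these subsets, it almost exactly offsets a shift present at the other times. The data then look like independent noise plus a causal effect, although the exposure does nothing.

### 1.3 Contributions and structure of the paper

Section 2 defines the problem and constructs the null model just described. Section 3 gives a test that matches the resulting lower bound for long series, up to a square root of a logarithm. Section 4 treats a randomly varying confounder in short series and obtains the exact order of the detectable effect, including the logarithm. Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

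## 2 Quantifying the limits of detection

### 2.1 Model and hypotheses

We observe an exposure $X_s^t$, a real response $Y_s^t$ and a finite-valued confounder $W_s^t$, for $s=1,\dots,n$ and $t=1,\dots,m$. In the extended LSCM of Christiansen et al. (2022, Appendix B.1), absence of a causal effect means

$$H_0:\qquad Y_s^t=f(W_s^t,H_s,\varepsilon_s^t).$$

Here $H$ is hidden and time-invariant. The fields $\varepsilon^1,\varepsilon^2,\dots$ are i.i.d. and independent of $(X,W,H)$. Each of $W$, $H$ and $\varepsilon$ has the same marginal law at all points. Their spatial dependence, and the dependence between $W$ and $H$, are unrestricted.

A test has *level* $\alpha$ if, in every such model, it rejects with probability at most $\alpha$ conditionally on $(X,W,H)$. The original permutation test is valid in this conditional sense when $W$ is absent.

**Proposition 1 (Conditional null distributions).** *Under $H_0$ and given $(X,W,H)$, there are i.i.d. arrays $\xi^t=(\xi^t_{s,w})_{s,w}$ such that $Y_s^t=\xi^t_{s,W_s^t}$. Conversely, any fixed values of $(X,W)$ and any integrable law of the array arise, on an event of positive probability, in some model satisfying $H_0$.*

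**Definition 2 (Two-period design).** Let $m=k+\ell$ with $k,\ell\ge1$. In a *two-period design*, $X_s^t=\mathbb 1\{t\le k\}$, and $W_s^t=W_s^1$ for all $s$ and $t\le k$. At a *control time* $t>k$, the *comparable locations* are
$$S_t:=\{s:W_s^t=W_s^1\}.$$
The *comparison graph* $G$ joins two distinct locations if some $S_t$ contains both.

For $k=1$, this places no restriction on $W$. Every family of sets $S_t$ can be produced by a binary confounder.

We measure power against the distributions

$$Q_{\mu,\delta}:\qquad Y_s^t=\mu_s(W_s^t)+\delta X_s^t+Z_s^t,\qquad Z_s^t\ \text{i.i.d. }\mathcal N(0,1).$$

The unknown baselines $\mu_s(w)$ represent the confounding, and $\delta$ is the causal effect. The noise is spatially independent, so dependence enters only through the level requirement.

**Definition 3 (Detection boundary).** Fix $\alpha\in(0,1/4]$. An effect $\delta>0$ is *detectable* if some level $\alpha$ test, possibly randomized, has power at least $1-\alpha$ against $Q_{\mu,\delta}$ for all $\mu$. The infimum of the detectable effects is denoted by $\delta^*$.

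All effects above $\delta^*$ are detectable, since one can shrink the responses and add independent noise. Constants $c_\alpha,C_\alpha,C'_\alpha>0$ depend only on $\alpha$.

As a benchmark, let $N_s$ be the number of sets $S_t$ containing $s$, and put $J_s=kN_s/(k+N_s)$ and $J=\sum_sJ_s$. The *location-wise permutation test* uses the statistic
$$T=\sum_{s:N_s>0}J_s\big(\bar Y_s^{\rm exposed}-\bar Y_s^{\rm comparable\ controls}\big).$$
It permutes the $k+N_s$ relevant responses independently at each location.

**Proposition 4 (Independent locations).** *This test has level $\alpha$ over those null models in which the locations are independent given $(X,W,H)$. Its power against $Q_{\mu,\delta}$ tends to one, uniformly in $\mu$, if $\delta\le1$ and $\delta^2J\to\infty$.*

### 2.2 A norm defined by the design

Let $\mathcal C$ be the set of $n\times n$ correlation matrices that vanish on the edges of $G$. A centered Gaussian vector with covariance in $\mathcal C$ is white noise on every $S_t$. We write $\preceq$ for the positive semidefinite order and $\mathbf 1$ for the vector of ones.

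**Definition 5 (Design strength).** Put
$$\|u\|_G:=\min\{r\ge0:\ uu^\top\preceq r^2\Sigma\text{ for some }\Sigma\in\mathcal C\},\qquad \vartheta:=\|\mathbf 1\|_G^2,$$
$$\kappa:=\min_{u\in\mathbb R^n}\big\{k\|u\|_G+\sqrt k\,\|\mathbf 1-u\|_2\big\},\qquad L:=\sqrt{2\log(e+\ell/k^2)}.$$

The set $\mathcal C$ is convex and compact, and $u\mapsto uu^\top$ is convex for $\preceq$. Hence $\|\cdot\|_G$ is a norm, and $\|u\|_\infty\le\|u\|_G\le\|u\|_2$. In particular $\kappa\ge1$, and $\kappa=\sqrt\vartheta$ if $k=1$.

The number $\vartheta$ is the Lovász number of the complement of $G$. It lies between the clique number and the chromatic number of $G$, and $\|u\|_G^2$ is its weighted version (Lovász, 1979; Knuth, 1994).

### 2.3 A null model that imitates a causal effect

**Theorem 6 (Lower bound).** *For every two-period design, every $\mu$ and every $\delta>0$, there is a conditional null distribution $P_0$ of the responses whose total variation distance from $Q_{\mu,\delta}$ satisfies*
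$$\mathrm{TV}(P_0,Q_{\mu,\delta})\le3L\kappa\delta.$$
*Consequently, $\delta^*\ge1/(6L\kappa)$.*

The two terms in $\kappa$ correspond to two ways of hiding an effect. The part $\delta u$ is imitated by occasional shocks. The remaining part $\delta(\mathbf 1-u)$ is covered by ordinary noise.

**Example 7 (Regional confounder).** Divide the locations into $K$ regions of equal size. Suppose that exactly one region is comparable at each control time, and that every region occurs. Then $G$ consists of $K$ disjoint cliques, and $\vartheta=n/K$. By symmetry and convexity, the minimizing $u$ can be taken constant, so
$$\kappa=\min\{k\sqrt{n/K},\ \sqrt{kn}\}.$$
For $k=1$, the locations thus count as at most a constant times $(n/K)L^2$ independent ones.

For larger $k$, the unweighted number $\vartheta$ is not enough. Let $G$ be a clique of size $k$ together with at least $k^2$ isolated vertices. Then $\min\{k\sqrt\vartheta,\sqrt{kn}\}=k^{3/2}$. Taking $u$ to be the indicator of the isolated vertices gives $\kappa\le2k$.

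## 3 Testing for causal effects in long series

Both of our tests compare a score of the exposed maps with an upper confidence bound for its null expectation.

**Lemma 8 (Product tests).**

*(a) Let a function $g:\mathbb R^n\to[1,\infty)$ and a number $\hat\theta\ge1$ be computed from the control data. Suppose that, under every conditional null distribution, $\mathbb E[g(Y^1)\mid\text{control data}]\le\hat\theta$ with probability at least $1-\alpha/2$. Then the test that rejects when*
$$\prod_{t=1}^k\frac{g(Y^t)}{\hat\theta}\ge\frac2\alpha\tag{1}$$
*has level $\alpha$.*

*(b) Let $x_1,\dots,x_k\ge1$ be i.i.d. with mean $\bar x$ and variance $\sigma^2$, and put $v=k\sigma^2/\bar x$. For $\beta>0$, with probability at least $1-2\beta$,*
$$\sum_{t=1}^k\log x_t\ge k\log\bar x-\sqrt{v/\beta}-v/\beta.$$

The score must be bounded below, and its mean must be estimable from the sets $S_t$. For a centered and truncated map $z$, we use $2+a^\top z+z^\top Mz$ with the following coefficients.

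**Proposition 9 (An estimable score).** *There are $a\in\mathbb R^n$ and a symmetric matrix $M$, supported on the diagonal and the edges of $G$, such that*
$$a^\top\mathbf 1=\kappa/k,\qquad M\succeq aa^\top,\qquad\operatorname{tr}M\le1,\qquad\|a\|_2\le k^{-1/2},\qquad\|M\|_F\le k^{-1/2}.$$

The Frobenius bound ensures that the quadratic term, which is needed for validity, adds little noise.

**Assumption 1 (Long series).** Every location and every edge of $G$ is contained in at least $N$ of the sets $S_t$, where $N\ge C'_\alpha kn^2\log^2(nm)$ for a sufficiently large constant $C'_\alpha$.

**Theorem 10 (Detection boundary for long series).** *For every two-period design satisfying Assumption 1,*
$$\frac1{6L\kappa}\le\delta^*\le\frac{C_\alpha}{\kappa}.$$

Every graph occurs in such a design with $m$ polynomial in $n$ and $k$: use its vertices and edges as the sets $S_t$, and repeat them.

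For example, a random graph with edge probability $1/2$ has $\vartheta$ of order $\sqrt n$ with high probability (Juhász, 1982). For $k=1$, its detection boundary is $n^{-1/4}$ up to logarithms. Neither the clique number nor the chromatic number gives this rate.

## 4 Short series with a randomly varying confounder

We now consider series that are much shorter than the number of locations.

**Assumption 2 (Random confounder).** The events $\{s\in S_t\}$, for $s\le n$ and $t>k$, are independent and have probability $p\le1/2$. Moreover, $p^{-1}\le\ell\le p^{-2}$ and $n\ge p^{-4}$.

For instance, $W$ may be drawn independently and uniformly from $1/p$ categories at the control times. In Definition 3, we still require level $\alpha$ for every realized design, and we average the power over the design.

**Proposition 11 (Lovász number of the random design).** *Under Assumption 2, $\mathbb E\vartheta\le Cnp$ for a universal constant $C$.*

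Thus $\vartheta$ is typically of the order of a single set $S_t$, although each location may be comparable many times.

**Theorem 12 (Detection boundary for short series).** *There is $p_0(\alpha)>0$ such that, under Assumption 2 with $p\le p_0(\alpha)$ and for all $k\ge1$,*
$$c_\alpha\,\delta_0\le\delta^*\le C_\alpha\,\delta_0,\qquad\text{where}\quad\delta_0:=\frac1{\sqrt{np}}\left(\frac1{\sqrt\ell}+\frac1{k\sqrt{\log(e+\ell/k^2)}}\right).$$

For $k\ge\sqrt\ell$, the first term dominates. It would be present even with independent locations, since there are only about $n\ell p$ comparable control observations. The second term comes from spatial dependence. It also shows that $L$ cannot be removed from Theorem 6.

The test that attains this rate evaluates each exposed map on many of the control sets, and counts how often its standardized sum exceeds a high threshold.

**Corollary 13 (Failure of location-wise permutation).** *Let $k=1$, let Assumption 2 hold, and let $p\to0$. Then $\delta^*$ is of order $(np\log(1/p))^{-1/2}$. Moreover, the largest rejection probability of the location-wise permutation test under $H_0$ tends to one, in probability over the design. The same holds for every test whose power tends to one against effects $\delta=o((np\log(1/p))^{-1/2})$.*

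## 5 Conclusions and future work

In two-period designs, one observed discrete confounder can make robustness to spatial dependence costly. The cost depends on which locations are comparable at the same time. We have determined the detection boundary up to the factor $L$ for long series, and up to constants for the random designs of Section 4.

Several questions remain open. We do not know which long-series designs allow the gain $L$, nor the boundary for series lengths between those in Assumptions 1 and 2. Staggered exposure, as in the Colombian conflict data of Christiansen et al. (2022), is not covered by our characterization. The constants are not optimized, and the results do not affect the validity of their test when all confounders are time-invariant.

## Appendix A: Existing methodology

The closest work is Christiansen et al. (2022), from which we take the model. Shah and Peters (2020) show that conditional independence testing has no nontrivial power when the conditioning variable is continuous. Here $W$ is discrete, nontrivial tests exist, and the obstruction comes from dependence between locations.

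Our problem can be read as a two-sample problem in which one sample has missing coordinates. Zhang et al. (2025) show that ordinary permutation can fail when two samples have different missingness patterns, and they permute within patterns. In our designs, the two samples need not share any pattern. Berrett and Samworth (2023) test whether observed marginal laws are compatible with one joint law. Bordino and Berrett (2024) study the analogous question for covariance matrices by semidefinite programming. Their mixture decompositions are related to the one in Appendix B.3. We are not aware of an earlier detection boundary for the problem studied here.

We borrow several tools. The Gaussian shocks are built from the orthonormal representations of Lovász (1979). Dominating a quadratic form by one that involves only jointly observable pairs is the approach to variance bounds of Harshaw et al. (2021). The product kernel in Appendix B.7 comes from the spectral study of intersecting families (Friedgut, 2008). Products such as (1) are standard in testing by betting (e.g., Waudby-Smith and Ramdas, 2024), and counting high exceedances is familiar from higher criticism (Donoho and Jin, 2004).

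## Appendix B: Proofs

Under $H_0$, we always condition on $(X,W,H)$. We write $\mu_s$ for $\mu_s(W_s^1)$ and $\xi^t$ for the vector $(\xi^t_{s,W_s^1})_s$ when only these entries matter. This vector is fully observed for $t\le k$, and observed on $S_t$ for $t>k$.

### B.1 Proof of Proposition 1

For the first statement, take $\xi^t_{s,w}=f(w,H_s,\varepsilon_s^t)$.

For the converse, identify the locations with $\mathbb Z_n$ and the confounder values with $\mathbb Z_q$. Let $(x_s^t,w_s^t)$ be the given values. Write the array as $\Psi(U)$ with $U$ uniform on $[0,1]$, and put $\varepsilon_s^t=U^t$ for i.i.d. copies $U^t$. With independent uniform $A\in\mathbb Z_n$ and $A'\in\mathbb Z_q$, set
$$H_s=(s+A,A'),\quad W_s^t=w^t_{s+A}+A',\quad X_s^t=x^t_{s+A},\quad f(w,(h,a'),u)=\Psi(u)_{h,w-a'}.$$
Extend $(X,W,H)$ to unobserved locations and times by copying observed ones. The marginal laws of $W$, $H$ and $\varepsilon$ are then constant. On $\{A=A'=0\}$ we obtain the required distribution. ∎

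### B.2 Proof of Proposition 4

With independent locations, the permutations preserve the null distribution. Under permutation, $T$ has mean zero and variance $\hat V=\sum_sJ_s\hat\sigma_s^2$, where $\hat\sigma_s^2$ is the sample variance of the $k+N_s$ responses. If $T>0$, the $p$-value is therefore at most $\hat V/T^2$.

Under $Q_{\mu,\delta}$, we have $T\sim\mathcal N(\delta J,J)$ and $\mathbb E\hat V\le(1+\delta^2)J$. Hence the $p$-value tends to zero in probability. ∎

### B.3 Proof of Theorem 6

Shifting the array reduces the claim to $\mu=0$. Let the entries $\xi_{s,w}$ with $w\ne W_s^1$ be standard Gaussian and independent of everything else. They have the same law under both hypotheses, so it remains to specify the law $P$ of the vector $\xi^t$.

Choose $u$ such that $k\eta+\sqrt k\|\delta\mathbf 1-u\|_2=\delta\kappa$, where $\eta=\|u\|_G$. Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(\delta\mathbf 1,I)^{\otimes k},\mathcal N(u,I)^{\otimes k}\big)\le\tfrac12\sqrt k\|\delta\mathbf 1-u\|_2.\tag{2}$$
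If $\eta=0$, take $P=\mathcal N(0,I)$. If $\eta>1$, the claimed bound exceeds one. Assume therefore that $0<\eta\le1$.

*Construction.* Put $b=u/\eta$ and choose $\Sigma\in\mathcal C$ with $bb^\top\preceq\Sigma$. Let $U_z=\mathcal N(zb,\Sigma-bb^\top)$, and let $\phi_x$ be the density of $\mathcal N(x,1)$. Then
$$\int U_z\,\phi_x(z)\,dz=\mathcal N(xb,\Sigma).\tag{3}$$
Define $c=e^{-\eta L-\eta^2/2}$, $\psi=(c\phi_\eta-\phi_0)_+$ and $\omega=\int\psi$, and set
$$P:=\frac1{1+\omega}\Big(c\,\mathcal N(u,I)+\int U_z\,(\phi_0-c\phi_\eta)_+(z)\,dz\Big).$$
The integral is the shock component. The identity
$$c\phi_\eta+(\phi_0-c\phi_\eta)_+=\phi_0+\psi\tag{4}$$
shows that $P$ has mass one. It has finite means.

*Size of $\psi$.* Since $c\phi_\eta(z)/\phi_0(z)=e^{\eta(z-\eta-L)}$, the function $\psi$ vanishes unless $z=\eta+L+y$ with $y>0$. For such $z$, using $\eta\le1\le L$,
$$\frac{\psi(z)}{\phi_0(z)}\le\eta ye^{\eta y},\qquad\phi_0(z)\le\phi_0(y)\,e^{-2\eta y-L^2/2}.$$
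Integrating over $y>0$ gives
$$\omega\le\eta,\qquad\int\frac{\psi^2}{\phi_0}\le\frac{\eta^2e^{-L^2/2}}2\le\frac{k^2\eta^2}{2\ell}.\tag{5}$$

*Control times.* Each $S_t$ is a clique, so $\Sigma$ restricted to $S_t$ is the identity. By (3), the laws $\mathcal N(u,I)$ and $\int U_z\phi_\eta(z)dz$ therefore agree on $S_t$. By (4), the marginal of $P$ on $S_t$ is that of
$$\int U_z\,\frac{\phi_0(z)+\psi(z)}{1+\omega}\,dz.$$
Replacing this mixing density by $\phi_0$ gives standard Gaussian noise on $S_t$.

The $\chi^2$-divergence of the mixing density from $\phi_0$ equals $(1+\omega)^{-2}\operatorname{Var}_{\phi_0}(\psi/\phi_0)$, which is at most $\int\psi^2/\phi_0$. By data processing and (5), the Kullback–Leibler divergence over all $\ell$ control times is at most $k^2\eta^2/2$. The corresponding total variation distance is at most $k\eta/2$.

*Exposed times.* We have
$$\mathrm{TV}(P,\mathcal N(u,I))\le1-\frac c{1+\omega}\le(1-c)+\omega\le\eta(L+3/2).$$

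Time points are independent under both laws. Adding these bounds and (2) yields
$$\mathrm{TV}(P_0,Q_{0,\delta})\le k\eta(L+2)+\tfrac12\sqrt k\|\delta\mathbf 1-u\|_2\le3L\kappa\delta.$$
If $\delta$ is detectable, this distance is at least $1-2\alpha\ge1/2$. ∎

### B.4 Proof of Lemma 8

Given the control data, the factors in (1) are i.i.d. On the event in (a), their mean is at most one. Markov's inequality and a union bound prove (a).

For (b), note that for $x\ge1$,
$$\log\frac x{\bar x}\ge1-\frac{\bar x}x=\frac{x-\bar x}{\bar x}-\frac{(x-\bar x)^2}{x\bar x}\ge\frac{x-\bar x}{\bar x}-\frac{(x-\bar x)^2}{\bar x}.$$
Summed over $t$, the first term on the right has mean zero and variance at most $v$. The subtracted term is nonnegative with mean $v$. Apply Chebyshev's and Markov's inequalities. ∎

### B.5 Proof of Proposition 9

The dual of $\|\cdot\|_G$ satisfies $\|a\|_*^2=\max_{\Sigma\in\mathcal C}a^\top\Sigma a$. The norm $y\mapsto\min_u\{k\|u\|_G+\sqrt k\|y-u\|_2\}$ has dual $\max\{\|\cdot\|_*/k,\ \|\cdot\|_2/\sqrt k\}$. Hence there is $a\neq0$ with
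$$a^\top\mathbf 1=\kappa/k,\qquad r:=\|a\|_*\le1,\qquad\|a\|_2\le k^{-1/2}.$$

The semidefinite dual of $\max_{\Sigma\in\mathcal C}a^\top\Sigma a$ minimizes $\operatorname{tr}M$ over $M\succeq aa^\top$ supported on the diagonal and the edges. Both programs are strictly feasible, by taking multiples of $I$. Thus there are optimal $\Sigma$ and $M$ with $\operatorname{tr}M=r^2$ and $(M-aa^\top)\Sigma=0$.

It remains to bound $\|M\|_F$. Put $u=\Sigma a/r$, so that $uu^\top\preceq\Sigma$ by Cauchy–Schwarz. Off the diagonal, $M$ and $\Sigma$ have disjoint supports. The diagonal of $(M-aa^\top)\Sigma=0$ therefore reads
$$M_{ss}=ra_su_s.$$
By the Schur product theorem, the entrywise product of $M$ and $\Sigma-uu^\top$ is positive semidefinite. This says that
$$\operatorname{diag}(u)\,M\operatorname{diag}(u)\preceq\operatorname{diag}(M_{ss}).$$
Rows of $M$ with $M_{ss}=0$ vanish. On the other indices, $u_s\ne0$ and $M\preceq\operatorname{diag}(M_{ss}/u_s^2)$. Taking the trace against $M\succeq0$ gives
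$$\|M\|_F^2\le\sum_{s:M_{ss}>0}\frac{M_{ss}^2}{u_s^2}\le r^2\|a\|_2^2\le\frac1k.\qquad∎$$

### B.6 Proof of Theorem 10

The lower bound is Theorem 6. Let $\delta=D/\kappa$ and $B=D+B_0\sqrt{\log(nm)}$. The constants $D\ge6$, $B_0$ and $C'_\alpha$ are chosen sufficiently large in this order, depending only on $\alpha$.

*The test.* For each $s$, select $\nu=\lfloor N/(2n)\rfloor\ge N/(4n)$ control times at which $s$ is comparable. Let $\hat\mu_s$ be the mean of these responses. At most $N/2$ times are selected in total. Let $\mathcal T$ be the remaining control times, and let $N_{ss'}$ count those with $s,s'\in S_t$. Then $N_{ss'}\ge N/2$ on the diagonal and on the edges.

Let $z(y)$ be $y-\hat\mu$ with each coordinate truncated to $[-B,B]$. With $a$ and $M$ from Proposition 9, define
$$q(z)=a^\top z+z^\top Mz,\qquad q_t(z)=\sum_{s\in S_t}\frac{a_sz_s}{N_{ss}}+\sum_{s,s'\in S_t}\frac{M_{ss'}z_sz_{s'}}{N_{ss'}}.$$
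Then $\sum_{t\in\mathcal T}q_t=q$, and $q(z)\ge a^\top z+(a^\top z)^2\ge-1/4$. We use (1) with
$$g(y)=2+q(z(y)),\qquad\hat\theta=\max\Big\{1,\ 2+\frac1k+\sum_{t\in\mathcal T}q_t(z(Y^t))\Big\}.$$

*Level.* Let $\beta_t$ be the sum of the absolute coefficients of $q_t$, and put
$$A=\|a\|_1+\sum_{s,s'}|M_{ss'}|\le2n/\sqrt k.$$
We have $\sum_t\beta_t=A$ and $\beta_t\le2A/N$. Hence
$$\sum_{t\in\mathcal T}\beta_t^2\le\frac{8n^2}{kN}\le\frac8{C'_\alpha k^2\log^2(nm)}.\tag{6}$$
Under $H_0$ and given $\hat\mu$, the terms $q_t(z(Y^t))$ are independent and bounded in absolute value by $B^2\beta_t$. Their means sum to the conditional mean of $q(z(Y^1))$. By (6) and Chebyshev's inequality, their sum deviates from this mean by more than $1/k$ with probability at most $\alpha/2$. Lemma 8(a) applies.

*Power.* Since $\delta\le D$, a Gaussian union bound shows that, with probability at least $1-\alpha/8$, no coordinate used by the test is truncated. It therefore suffices to analyze the untruncated statistics.

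Put $\zeta=\hat\mu-\mu$. As $\mathbb E\|\zeta\|_2^2\le4n^2/N$, we have $\|\zeta\|_2^2\le1/k$ with probability at least $1-\alpha/8$. Condition on such a $\zeta$. The statistic $2+\sum_tq_t(Y^t-\hat\mu)$ has mean
$$\theta=2+\operatorname{tr}M-a^\top\zeta+\zeta^\top M\zeta\in[1,5].$$
Its Gaussian coordinates have second and fourth moments at most $10$. By Minkowski's inequality, its variance is at most $10\sum_t\beta_t^2$. So $\hat\theta\le\theta+2/k$ with probability at least $1-\alpha/8$.

At exposed times, the variables $x_t=2+q(Y^t-\hat\mu)$ are i.i.d. with mean $\bar x=\theta+\Delta$, where
$$\Delta=\frac Dk+\delta^2\mathbf 1^\top M\mathbf 1-2\delta\mathbf 1^\top M\zeta\ \ge\ \frac{D-2}k+\frac{\delta^2}2\mathbf 1^\top M\mathbf 1.$$
For $b=\delta\mathbf 1-\zeta$, this gives $b^\top Mb\le2\delta^2\mathbf 1^\top M\mathbf 1+2/k\le4\Delta$. The variance of $x_t$ is therefore
$$\sigma^2=\|a+2Mb\|_2^2+2\|M\|_F^2\le\frac4k+\frac{32\Delta}{\sqrt k}.$$

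Put $\Gamma=k\log(1+\Delta/14)$. Since $\Delta\ge4/k$ and $\theta+2/k\le7$, we have $k\log(\bar x/\hat\theta)\ge\Gamma$. Moreover, $\Gamma\ge k\min(\Delta,1)/15$ and $\bar x\ge\max(1,\Delta)$, so
$$v=k\sigma^2/\bar x\le4+32\sqrt k\min(\Delta,1)\le4+32\sqrt{15\Gamma}.$$
Apply Lemma 8(b) with $\beta=\alpha/8$. With probability at least $1-\alpha/4$, the logarithm of the product in (1) is at least $\Gamma-C_\alpha(1+\sqrt\Gamma)$, for a constant that does not depend on $D$.

Finally, $\Gamma\ge\log(1+k\Delta/14)\ge\log(1+(D-2)/14)$. For large $D$, the test therefore rejects. The failure probabilities sum to less than $\alpha$. ∎

### B.7 Proof of Proposition 11

Put $r=p/(1-p)\le1$ and $\chi_{st}=(\mathbb 1\{s\in S_t\}-p)/\sqrt{p(1-p)}$. Define a symmetric matrix $F$ by $F_{ss}=0$ and
$$F_{ss'}=\prod_{t>k}(1-r\chi_{st}\chi_{s't})-1\qquad(s\ne s').$$
If $s,s'\in S_t$, the corresponding factor vanishes. Thus $F_{ss'}=-1$ on the edges of $G$. With $\lambda=1+\|F\|_{\rm op}$, the matrix
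$$\Sigma=I+(F+\mathbf 1\mathbf 1^\top-I)/\lambda$$
has unit diagonal, vanishes on the edges and satisfies $\lambda\Sigma\succeq\mathbf 1\mathbf 1^\top$. Hence $\vartheta\le1+\|F\|_{\rm op}$.

For $s\neq s'$, the variable $x=-r\chi_{st}\chi_{s't}$ takes values in $\{-1,r,-r^2\}$, with mean zero and variance $r^2$. So $\mathbb E(1+x)^4\le1+11r^2\le1+44p^2$. Since $\ell p^2\le1$ and all factors are nonnegative,
$$\Lambda:=\mathbb EF_{12}^4\le1+e^{44}.$$

For nonempty sets $A$ of control times, the products $\chi_{sA}=\prod_{t\in A}\chi_{st}$ are orthonormal for each $s$. For $s\ne s'$,
$$F_{ss'}=\sum_{A\ne\emptyset}(-r)^{|A|}\chi_{sA}\chi_{s'A}.$$
Let $\varphi_s=(r^{|A|}\chi_{sA})_{A\ne\emptyset}$, and let $\Omega$ be the Gram matrix of $\varphi_1,\dots,\varphi_n$. For $j\notin\{s,s'\}$, allowing $s=s'$,
$$\mathbb E[F_{sj}F_{js'}\mid(\chi_{st},\chi_{s't})_t]=\Omega_{ss'}.$$
In particular, $\mathbb E\|\varphi_s\|_2^4\le\Lambda$ by Jensen's inequality.

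Write $F^2=(n-2)\Omega+\Xi$. An off-diagonal entry of $\Xi$ is a sum of $n-2$ conditionally independent centered terms, each with second moment at most $\Lambda$. A diagonal entry is a sum of $n-1$ such terms and $\Omega_{ss}$. Therefore $\mathbb E\|\Xi\|_F^2\le n^3\Lambda$.

The vectors $\varphi_s$ are i.i.d., and $\mathbb E\varphi_s\varphi_s^\top$ is diagonal with operator norm $r^2$. Hence
$$\mathbb E\|\Omega\|_{\rm op}\le nr^2+\mathbb E\Big\|\sum_s(\varphi_s\varphi_s^\top-\mathbb E\varphi_s\varphi_s^\top)\Big\|_F\le nr^2+\sqrt{n\Lambda}.$$
Together, these bounds give $\mathbb E\|F\|_{\rm op}^2\le4n^2p^2+2n^{3/2}\sqrt\Lambda$. The condition $n\ge p^{-4}$ implies $n^{3/2}\le n^2p^2$ and $np\ge1$, which proves the claim. ∎

### B.8 Proof of Theorem 12

*Lower bound.* We have $\kappa\le k\sqrt\vartheta$. By Theorem 6 and Proposition 11, the average power of a level $\alpha$ test is at most $\alpha+3Lk\delta\sqrt{Cnp}$.

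Next, compare $Q_{0,\delta}$ with the null distribution in which $\xi^t\sim\mathcal N(\delta\mathbf 1,I)$ and all other array entries are independent standard Gaussians. The two differ only in the means of $\sum_t|S_t|$ observations. By Pinsker's and Jensen's inequalities, the average power is at most $\alpha+\delta\sqrt{n\ell p}/2$. The two bounds give $\delta^*\ge c_\alpha\delta_0$.

*Reduction for the upper bound.* Put $R=\sqrt\ell/k$. It suffices to find $R_0(\alpha)$ such that
$$\delta^*\le\frac{C_\alpha}{kL\sqrt{np}}\qquad\text{whenever }R\ge R_0.\tag{7}$$
Indeed, if $R<R_0$, we use only $\lfloor\sqrt\ell/R_0\rfloor$ exposed times. This number is positive for $p\le R_0^{-2}$, and (7) then gives a bound of order $(n\ell p)^{-1/2}$.

Below, limits refer to $R\to\infty$ and are uniform in the other parameters. Note that $kp\le1/R$.

*The test.* Let $V$ be the set of locations that are comparable at one or more of the first $\lfloor\ell/2\rfloor$ control times. For $s\in V$, let $\hat\mu_s$ be the first such response. Let $\mathcal T$ consist of the other $\ell'\ge\ell/2$ control times, and put $V_t=V\cap S_t$ for $t\in\mathcal T$. If some $V_t$ is empty, do not reject.

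Write $\bar\Phi$ for the standard Gaussian tail function, and define $\tau$ by $\bar\Phi(\tau)=h_*:=R^{-1/4}$. Then $\tau\to\infty$, and $\tau$ is of order $L$. Set
$$A_t(y)=\frac{\sum_{s\in V_t}(y_s-\hat\mu_s)}{\sqrt{2|V_t|}},\qquad h(y)=\frac1{\ell'}\sum_{t\in\mathcal T}\mathbb 1\{A_t(y)>\tau\},$$
$$\hat h=\frac1{\ell'}\sum_{t\in\mathcal T}\mathbb 1\{A_t(Y^t)>\tau\}+\frac1{\sqrt{2\alpha\ell'}}.$$
We use (1) with $g=1+h/\hat h$ and $\hat\theta=2$.

*Level.* Under $H_0$ and given $\hat\mu$, the average in $\hat h$ has the same mean as $h(Y^1)$. Its terms are independent, so its variance is at most $1/(4\ell')$. By Chebyshev's inequality, $\hat h$ is at least this mean with probability at least $1-\alpha/2$. Lemma 8(a) applies.

*Properties of the design.* Each location lies in $V$ with probability at least $1-e^{-\ell p/3}\ge1/4$. By Chernoff's bound, all $|V_t|$ are at least $np/8$, except with probability at most $\ell e^{-np/32}\to0$.

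Put $\rho_{tt'}=|V_t\cap V_{t'}|/\sqrt{|V_t||V_{t'}|}$, with $0/0=0$. For $t\ne t'$,
$$\mathbb E\rho_{tt'}\le\frac12\,\mathbb E\Big[\frac{|V_t\cap V_{t'}|}{|V_t|}+\frac{|V_t\cap V_{t'}|}{|V_{t'}|}\Big]\le p.$$
The average $\bar\rho$ of all $\rho_{tt'}$ thus has mean at most $p+1/\ell'\le3p$.

We use the inequality of Gebelein (1941): for jointly standard Gaussian $Z,Z'$ with correlation $\rho$, and square-integrable $f(Z)$ and $f'(Z')$,
$$|\operatorname{Cov}(f(Z),f'(Z'))|\le|\rho|\sqrt{\operatorname{Var}f(Z)\operatorname{Var}f'(Z')}.$$
Suppose that $(Z_t)_{t\in\mathcal T}$ are jointly standard Gaussian with correlations $\rho_{tt'}$, and that each $f_t$ takes values in $[0,b]$. It follows that
$$\operatorname{Var}\Big(\frac1{\ell'}\sum_{t\in\mathcal T}f_t(Z_t)\Big)\le b^2\bar\rho/4.\tag{8}$$

*Power.* Let $D=32/\alpha$, $\eta=D/(k\tau)$ and $\delta=4\eta/\sqrt{np}$. On the above design event, exposure shifts every $A_t$ by at least $\eta$. Given the design, the variables
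$$\zeta_t=|V_t|^{-1/2}\sum_{s\in V_t}(\hat\mu_s-\mu_s)$$
are jointly standard Gaussian with correlations $\rho_{tt'}$. Define
$$h_0=\frac1{\ell'}\sum_{t\in\mathcal T}\bar\Phi(\sqrt2\,\tau+\zeta_t),\qquad h_1=\frac1{\ell'}\sum_{t\in\mathcal T}\bar\Phi\big(\sqrt2(\tau-\eta)+\zeta_t\big).$$
Given $\hat\mu$, the average in $\hat h$ has mean $h_0$, and $h(Y^1)$ has mean at least $h_1$.

The mean of $h_0$ is $h_*$. By (8) and Chebyshev's inequality,
$$h_0=h_*+O_P(\sqrt p)=h_*(1+o_P(1)),\qquad\hat h-h_0=O_P(\ell^{-1/2})=o_P(h_*/k).$$
For large $R$ we have $\eta\le\tau$, so the mean of $h_1-h_0$ satisfies
$$\bar\Phi(\tau-\eta)-\bar\Phi(\tau)\ge h_*\big(e^{\eta\tau-\eta^2/2}-1\big)\ge\frac{h_*D}{2k}.$$
The summands of $h_1-h_0$ lie in $[0,\eta]$. By (8), it deviates from its mean by $O_P(\eta\sqrt p)=o_P(h_*/k)$. With probability tending to one, therefore,
$$\bar x:=\mathbb E[g(Y^1)\mid\text{control data}]\ge1+h_1/\hat h\ge2+\frac D{4k}.$$

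Finally, apply (8) to the standardized sums of the noise in $Y^1$, conditionally on the control data. This gives
$$v\le\frac{k\bar\rho}{4\hat h^2}=O_P(kpR^{1/2})=o_P(1).$$
By Lemma 8(b), with probability tending to one the logarithm of the product in (1) is at least
$$k\log\Big(1+\frac D{8k}\Big)-\log2\ \ge\ \log(1+4/\alpha)-\log2\ >\ \log(2/\alpha).$$
The power thus tends to one, uniformly in $\mu$, which proves (7). ∎

### B.9 Proof of Corollary 13

For $k=1$, $L^2$ is of order $\log(1/p)$, so the first claim follows from Theorem 12.

If $\delta^2np\log(1/p)\to0$, Theorem 6 and Proposition 11 give $\mathbb E\,\mathrm{TV}(P_0,Q_{\mu,\delta})\to0$. A test whose power tends to one must then reject under $P_0$ with probability tending to one.

For the location-wise test, choose such a $\delta$ with $\delta^2n\to\infty$, which is possible because $p\log(1/p)\to0$. Then $\delta\to0$. The events $\{N_s\ge1\}$ are independent with probability at least $1-e^{-1}$, and $J_s\ge1/2$ on each of them. Thus $J\ge n/4$ with probability tending to one, and Proposition 4 applies. ∎
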